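# On Strong Kernels and the Spectrum of Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numbers of disjoint paths between the vertices of a graph form a symmetric matrix. For edge-disjoint paths this matrix is, up to its diagonal, a strong kernel in the sense of Kriege, Giscard and Wilson, and its spectrum is well understood. For vertex-disjoint paths two problems have remained open: whether the energy of the matrix is at most $2(n-1)^2$, and how negative its smallest eigenvalue can be. We show that vertex connectivity is always close to a sum of strong kernels, and we use optimal assignments to construct graphs for which the remainder is highly indefinite. If all connectivities are at most $M$, the smallest eigenvalue is at least $-O(M^{3/2}\sqrt n)$ and the energy is $O(nM^{3/2})$. The first bound is tight up to a constant and the second up to a factor $O(\log\log M)$. In particular, the path energy conjecture is false, and the maximum energy is $n^{5/2-o(1)}$.

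## 1 Introduction

A natural measure of similarity between two vertices of a graph is the number of disjoint paths joining them. When the paths must be edge-disjoint, these numbers satisfy $k(x,y)\ge\min\{k(x,z),k(z,y)\}$ and can be represented by a tree [6]. Kriege, Giscard and Wilson [10] studied this inequality in the design of kernels. They call the functions satisfying it *strong*, and show that strong kernels arise from nested partitions, are positive semidefinite (p.s.d.), and turn optimal assignments into histogram intersections.

For internally vertex-disjoint paths the inequality fails, and much less is known. Let $\kappa(u,v)$ be the maximum number of such paths between distinct vertices of an $n$-vertex graph $G$, where an edge $uv$ counts as one path. The *path matrix* $P(G)$ has these numbers as entries and zeros on its diagonal. We write $M(G)$ for its largest entry and $\lambda_{\min}(G)$ for its smallest eigenvalue. The *path energy* $\mathcal E(G)$ is the sum of the absolute values of its eigenvalues. Shikare, Malavadkar, Patekar and Gutman [15] conjectured that the complete graph has the largest path energy, that is,

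$$\mathcal E(G)\le 2(n-1)^2. \tag{1}$$

Hofmann and Schwerdtfeger [7, Section 5] list two open problems: to decide (1), and to find a tight lower bound on $\lambda_{\min}(G)$. Since $P(G)$ has trace zero, both ask how far it can be from a p.s.d. matrix.

**Related work.** Among connected graphs, trees have the smallest path energy [1, 9]. Ilić and Bašić [9] published a proof of (1), but it was pointed out in [7] that their argument yields only a bound of order $n^{5/2}$. Patekar and Shikare [12] claimed that $P(G)$ becomes p.s.d. when the degrees are placed on its diagonal, which would imply (1). This was refuted in [7] by a graph on six vertices. Computer searches reported there found eigenvalues below $-(n+1)$, but no counterexample to (1). For the edge-connectivity matrix with largest entry $M$, the same paper uses nested partitions to prove that the smallest eigenvalue is $-M$ and the energy is at most $2(n-1)M$.

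Vertex connectivity has no cut tree [3], and storing all its values requires $\Omega(n^2)$ bits [14]. Optimal assignments with a general base kernel can be indefinite [16]. We combine this last phenomenon with several known techniques, which are credited where they are used.

**Our contribution.** We extend the representation of strong kernels by partitions to vertex connectivity, at the price of a sparse error. For every graph with $M=M(G)$ this gives

$$\lambda_{\min}(G)\ge -M-\tfrac43M^{3/2}\sqrt n,\qquad \mathcal E(G)\le 2(n-1)M+\tfrac43\,nM^{3/2}.$$

We then show that optimal assignment problems can be embedded in a path matrix. For all $n>M$ with $M$ sufficiently large, we construct connected graphs that attain (i) the first bound up to a constant factor and (ii) the second up to a factor $O(\log\log M)$.

It follows that the least possible eigenvalue is $-\Theta(n^2)$ and that the largest energy lies between $\Omega(n^{5/2}/\log\log n)$ and $n^{5/2}$. We also locate where (1) starts to fail. For $n\ge64$ it holds whenever $M\le n^{2/3}$, and the exponent $2/3$ cannot be increased.

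## 2 Preliminaries

Graphs are finite and simple, and logarithms are to base two. We use the theorems of Menger and König [4]. For non-adjacent $u,v$, the value $\kappa(u,v)$ is the smallest size of a set of other vertices separating them. Adding the edge $uv$ increases it by one. In a $k$-connected graph, $\kappa(u,v)\ge k$ for all pairs. In a bipartite graph, a maximum matching and a minimum vertex cover have the same size.

Joining two components by an edge leaves the connectivities within each component unchanged and gives the value $1$ between them. We may therefore *pad* a graph with at least one edge to a connected graph of any order at least its own, without changing its non-zero connectivities or their maximum.

For a symmetric $n\times n$ matrix $A$, let $\|A\|_F$ be its Frobenius norm and $\|A\|_*$ the sum of the absolute values of its eigenvalues. Every eigenvalue has absolute value at most $\|A\|_F$. If $Q$ is symmetric with all eigenvalues in $[-1,1]$, then

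$$\operatorname{tr}(AQ)\le\|A\|_*\le\sqrt n\,\|A\|_F. \tag{2}$$

For a non-negative base kernel $\gamma$ and finite sets $X,Y$, the *optimal assignment* value $K^\gamma(X,Y)$ is the maximum of $\sum\gamma(x,y)$ over all matchings between $X$ and $Y$.

A partition $\Pi$ defines the kernel $\delta_\Pi(x,y)$, which is $1$ if $x$ and $y$ lie in the same class and $0$ otherwise. This kernel is strong, and its matrix $\sum_{C\in\Pi}\mathbf 1_C\mathbf 1_C^{\top}$ is p.s.d. For such a kernel the histogram intersection formula [10, Theorem 2] reads

$$K^{\delta_\Pi}(X,Y)=\sum_{C\in\Pi}\min\{|X\cap C|,\,|Y\cap C|\}. \tag{3}$$

## 3 Vertex connectivity and strong kernels

For a strong kernel, the pairs whose value reaches a given threshold form disjoint cliques. We show that the same holds for vertex connectivity after removing a small number of pairs.

**Definition 1 (Level graph).** For a graph $G=(V,E)$ and an integer $k\ge1$, the *level graph* $G_k$ has vertex set $V$ and an edge $uv$ whenever $\kappa(u,v)\ge k$.

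The first lemma replaces the inequality that defines strong kernels.

**Lemma 1.** *If $\kappa(u,v)<k$, then $V$ is the disjoint union of sets $A\ni u$, $B\ni v$ and $S$ such that $|S|\le k-1$ and $G_k$ has no edge between $A$ and $B$.*

*Proof.* Let $G'$ be $G$ with the edge $uv$ removed, if present. Put $\eta=1$ if an edge was removed and $\eta=0$ otherwise. By Menger's theorem, some set $S$ of $\kappa(u,v)-\eta$ vertices separates $u$ from $v$ in $G'$. Let $A$ be the component of $u$ in $G'-S$, and let $B=V\setminus(A\cup S)$.

Take $x\in A$ and $y\in B$. Every path from $x$ to $y$ in $G$ has an inner vertex in $S$ or uses the removed edge. Distinct internally disjoint paths share no edge, so $\kappa(x,y)\le|S|+\eta<k$. ∎

The next proof uses a minimality argument of the kind known from the study of highly connected subgraphs [11, 13].

**Lemma 2.** *For every $k\ge1$ there is a partition $\Pi_k$ of $V$ into cliques of $G_k$ such that at most $2(k-1)n$ edges of $G_k$ join different classes.*

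*Proof.* Let $X\subseteq V$ be non-empty. For $C\subseteq X$, let $N(C)$ be the set of vertices of $X\setminus C$ that have a neighbour in $C$ in the graph $G_k$. Choose an inclusion-minimal non-empty set $C\subseteq X$ with $|N(C)|\le2(k-1)$. Such a set exists because $N(X)=\emptyset$.

We claim that $C$ is a clique of $G_k$. Otherwise there are $u,v\in C$ with $\kappa(u,v)<k$, and Lemma 1 provides sets $A,B,S$. One of $A$ and $B$ contains at most $k-1$ vertices of $N(C)$. By symmetry we may assume it is $A$. The set $C'=C\cap A$ contains $u$ but not $v$. A vertex of $N(C')$ cannot lie in $B$. If it lies in $A$, then it is outside $C$ and hence belongs to $N(C)$. Therefore

$$|N(C')|\le|S|+|N(C)\cap A|\le2(k-1),$$

which contradicts the minimality of $C$.

Thus $C$ is a clique, and at most $2(k-1)|C|$ edges of $G_k$ join it to $X\setminus C$. Starting from $X=V$, we repeatedly make such a set $C$ a class and remove it from $X$. Summing the bounds over all classes proves the lemma. ∎

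Adding up the levels gives the following representation.

**Theorem 1.** *Let $G$ have $n$ vertices and let $M=M(G)$. Then*

$$P(G)+MI=D+F,$$

*where $D$ is the matrix of a sum of $M$ strong kernels, and $F$ is symmetric with zero diagonal and $\|F\|_F\le\frac43M^{3/2}\sqrt n$.*

*Proof.* Let $D_k$ be the matrix of $\delta_{\Pi_k}$, and let $F_k$ be the adjacency matrix of those edges of $G_k$ that join different classes of $\Pi_k$. The classes are cliques, so the adjacency matrix of $G_k$ is $D_k-I+F_k$. Summing over $k=1,\dots,M$ gives $P(G)$. Put $D=\sum_kD_k$ and $F=\sum_kF_k$. By Lemma 2 we have $\|F_k\|_F^2\le4(k-1)n$, and hence

$$\|F\|_F\le2\sqrt n\sum_{k=1}^{M}\sqrt{k-1}\le\tfrac43M^{3/2}\sqrt n.\qquad∎$$

The partitions $\Pi_k$ need not be nested, so $D$ itself need not be strong. It is p.s.d. in any case.

### 3.1 Spectral bounds

Theorem 1 confines the negative part of the spectrum to the diagonal shift and the error $F$.

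**Corollary 1.** *Every graph $G$ with $n$ vertices and $M=M(G)$ satisfies*

$$\lambda_{\min}(G)\ge-M-\tfrac43M^{3/2}\sqrt n\qquad\text{and}\qquad\mathcal E(G)\le2(n-1)M+\tfrac43\,nM^{3/2}.$$

*In particular, (1) holds if $n\ge64$ and $M\le n^{2/3}$.*

*Proof.* The first bound follows because $D$ is p.s.d. and every eigenvalue of $F$ is at least $-\|F\|_F$.

For the second, write $P=P(G)$ and let $\Phi$ be the orthogonal projection onto the span of its eigenvectors with negative eigenvalues. Since $\operatorname{tr}P=0$, we have $\operatorname{tr}\Phi\le n-1$ and $\mathcal E(G)=-2\operatorname{tr}(\Phi P)$. Using $\operatorname{tr}(\Phi D)\ge0$ and $\operatorname{tr}F=0$, we obtain

$$\mathcal E(G)\le2(n-1)M-2\operatorname{tr}(\Phi F)=2(n-1)M+\operatorname{tr}\big((I-2\Phi)F\big).$$

By (2), the last term is at most $\sqrt n\,\|F\|_F$.

If $n\ge64$ and $M\le n^{2/3}$, then $M\le n/4$. The bound is then at most $\frac{11}{6}n^2\le2(n-1)^2$. ∎

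## 4 Vertex connectivity from optimal assignments

To construct graphs of large energy we need to prescribe many connectivities at once. Let $\Gamma$ be a bipartite graph with sides $L$ and $R$, let $Z=L\cup R$, and let the base kernel $\gamma$ be the adjacency function of $\Gamma$. Let $U$ and $W$ be disjoint non-empty sets of new vertices, called *terminals*. Every $u\in U$ is given a set $X_u\subseteq Z$, and every $w\in W$ a set $Y_w\subseteq Z$. A vertex of $\Gamma$ is *active* for the pair $(u,w)$ if it lies in $X_u\cap Y_w$.

We show that a single graph realizes the optimal assignment between the active vertices for all pairs simultaneously. Gadgets that restrict a graph according to a pair of terminals were used by Huang, Long, Saranurak and Wang [8] for running-time lower bounds. Disabling a vertex by a private neighbour is a standard device for matchings.

**Theorem 2.** *There is a connected graph on $2|Z|+|U|+|W|$ vertices, containing the terminals, such that for all $u\in U$ and $w\in W$, with $X=X_u$ and $Y=Y_w$,*

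$$\begin{aligned}\kappa(u,w)={}&|U|+|W|-1+|Z|+|L\cap(X\setminus Y)|+|R\cap(Y\setminus X)|\\&+K^\gamma(L\cap X\cap Y,\;R\cap X\cap Y).\end{aligned}\tag{4}$$

*Proof.* Start with $\Gamma$ and attach a new neighbour $z'$ to each $z\in Z$. Make $U\cup W$ a clique and add the following edges.

- Join $u\in U$ to all of $L$, to $R\setminus X_u$, to $l'$ for $l\in L\cap X_u$, and to $r'$ for all $r\in R$.
- Join $w\in W$ to all of $R$, to $L\setminus Y_w$, to $r'$ for $r\in R\cap Y_w$, and to $l'$ for all $l\in L$.

The resulting graph is connected. Fix $u$ and $w$. We exhibit a family of internally disjoint paths and a cut of the same size.

The edge $uw$ and the other terminals give $|U|+|W|-1$ paths. We put this edge and these terminals into the cut. The vertices of $Z$ contribute as follows.

| Vertex | Paths | Cut vertices |
|---|---|---|
| $l\in L\cap X\cap Y$ | $u\,l'\,w$ | $l'$ |
| $l\in L\cap(X\setminus Y)$ | $u\,l'\,w$ and $u\,l\,w$ | $l',\,l$ |
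| $l\in L\setminus X$ | $u\,l\,l'\,w$ | $l$ |
| $r\in R\cap X\cap Y$ | $u\,r'\,w$ | $r'$ |
| $r\in R\cap(Y\setminus X)$ | $u\,r'\,w$ and $u\,r\,w$ | $r',\,r$ |
| $r\in R\setminus Y$ | $u\,r'\,r\,w$ | $r$ |

None of these paths uses an active vertex. Each edge $lr$ of a maximum matching of $\Gamma[X\cap Y]$ therefore gives a further path $u\,l\,r\,w$. We add a minimum vertex cover of $\Gamma[X\cap Y]$ to the cut. By König's theorem, the number of paths and the size of the cut both equal the right-hand side of (4).

It remains to check that the cut separates $u$ from $w$. Apart from $u$ and $w$, the surviving vertices are the active vertices outside the cover, the vertices $l'$ with $l\notin X$, and the vertices $r'$ with $r\notin Y$. Place $u$, the surviving vertices of $L$ and the surviving $r'$ on one side, and all other surviving vertices on the other.

By the adjacency rules, $u$ has no surviving neighbour in $R$ and none of the form $l'$. The symmetric statement holds for $w$. No edge of $\Gamma$ survives, and neither does any edge $zz'$. Hence no edge joins the two sides. ∎

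In general $\gamma$ is not strong. On suitable active sets, however, it gives the same optimal assignment as a strong kernel.

**Corollary 2.** *Suppose the active vertices induce a disjoint union of paths, and let $\Pi$ be the partition into these paths. Then the last term of (4) equals the histogram intersection $\sum_{C\in\Pi}\min\{|L\cap C|,|R\cap C|\}$.*

*Proof.* On the active vertices we have $\gamma\le\delta_\Pi$, so (3) is an upper bound. It is attained because each path alternates between $L$ and $R$ and thus has a matching that covers its smaller side. ∎

The partition $\Pi$ may depend on both terminals. This dependence will produce the negative eigenvalues.

## 5 Graphs with extremal spectra

We now show that the bounds of Corollary 1 are essentially best possible. We begin with the smallest eigenvalue, for which a direct construction suffices.

### 5.1 Rings of cliques

**Theorem 3.** *For all $n>M\ge10^4$ there is a connected graph $G$ on $n$ vertices with $M(G)\le M$ and $\lambda_{\min}(G)\le-\Omega(M^{3/2}\sqrt n)$.*

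*Proof.* Put $a=\lfloor M/10^4\rfloor$ and $h=\lfloor n/(5a)\rfloor\ge2000$. Take disjoint sets $V_0,\dots,V_h$ with $|V_0|=a$ and $|V_i|=2a$ for $i\ge1$. Make each $V_i\cup V_{i+1}$ a clique, with indices modulo $h+1$. For each $i=1,\dots,h$ add $2a$ further vertices, each adjacent to exactly $3a$ vertices of $V_{i-1}\cup V_i$ and to nothing else. Let $T$ be the set of added vertices and let $X=V_1\cup\dots\cup V_h$.

The graph has $a+4ah\le n$ vertices. All degrees are below $10a\le M$, and those in $V_0$ are below $7a$. Deleting fewer than $3a$ vertices empties at most one $V_i$ and leaves a neighbour to every remaining vertex of $T$. The graph is therefore $3a$-connected. Its path matrix has the form

$$P=3a(J-I)+B,$$

where $J$ is the all-ones matrix and $B$ is non-negative with zero diagonal. We bound the entries of $B$.

- The rows and columns of $T$ vanish, because these vertices have degree $3a$.
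- The entries within $V_0$ are at most $4a$, and those within $X$ at most $7a$, by the degree bounds.
- The entries between $V_i$ and $V_j$ vanish for $i\ge1$ and $j\ge i+2$, because the $3a$ vertices of $V_0\cup V_{i+1}$ separate these sets.
- The entries between $z\in V_0$ and $x\in V_i$, $i\ge1$, are at least $a$, because each direction around the ring provides $2a$ paths. If $i\in\{1,h\}$, the short direction consists of the edge $zx$ and the $2a-1$ paths through $V_i\setminus\{x\}$.

Define a vector $f$ to be $\sqrt h$ on $V_0$, $-1$ on $X$, and $1-1/(2\sqrt h)$ on $T$. Its entries sum to zero, and $\|f\|^2\le5ah$. Each vertex of $X$ has at most $6a$ non-zero entries of $B$ within $X$. Hence

$$f^\top Pf\le f^\top Bf\le4a\cdot a^2h\;-\;2a\cdot(a\cdot2ah)\sqrt h\;+\;7a\cdot(2ah\cdot6a)=a^3\big(88h-4h^{3/2}\big).$$

Since $\sqrt h\ge44$, this is at most $-2a^3h^{3/2}$. The Rayleigh quotient of $f$ is thus at most $-\frac25a^2\sqrt h$.

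Padding to $n$ vertices and extending $f$ by zeros preserves this quotient. The claim follows from $a\ge M/(2\cdot10^4)$ and $h\ge n/(10a)$. ∎

For $a=1$ and growing $h$, the rings have bounded degree while $\lambda_{\min}\to-\infty$. So the claim of [12] cannot be repaired by placing any fixed function of the degree on the diagonal.

### 5.2 Hadamard matrices from optimal assignments

We use Theorem 2 to place a large multiple of a Hadamard matrix inside a path matrix. Each pair of terminals will activate a system of long paths that computes an inner product modulo two, one block of $b$ bits at a time. The following object lets a terminal choose among $2^b$ matchings with only a constant overhead in vertices.

**Definition 2 (Selector).** A *$(b,c)$-selector* consists of a finite abelian group $\Lambda$ and, for each $j\in\mathbb F_2^b$, an element $y_j\in\Lambda$ and a colouring $\chi_j:\Lambda\to\{1,\dots,c\}$, such that

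$$\chi_j(x+y_i-y_j)\ne\chi_j(x)\qquad\text{for all }x\in\Lambda\text{ and }i\ne j.$$

Our selector is a modular version of the graphs with many large induced matchings due to Fischer et al. [5].

**Lemma 3.** *For every $b\ge1$ there is a $(b,3)$-selector with $|\Lambda|=\ell^{\ell}$, where $\ell=27b$.*

*Proof.* Choose the $y_j\in\{0,1\}^\ell$ independently and uniformly. By Hoeffding's inequality, the Hamming distance of a given pair lies outside $[\ell/3,2\ell/3]$ with probability at most $2e^{-\ell/18}$. There are fewer than $4^b/2$ pairs, and $4^be^{-3b/2}<1$. We may therefore fix a choice for which all distances lie in this interval.

Regard the $y_j$ as elements of $\Lambda=\mathbb Z_\ell^{\ell}$ and put $\xi_j=2y_j-\mathbf 1$. Split $\mathbb Z_\ell$ into three intervals of $\ell/3$ consecutive residues, and let $\chi_j(x)$ be the interval containing $\langle x,\xi_j\rangle$.

The number $\langle y_j-y_i,\xi_j\rangle$ is the Hamming distance of $y_i$ and $y_j$. For $i\ne j$, adding $y_i-y_j$ to $x$ thus moves $\langle x,\xi_j\rangle$ by a cyclic distance of at least $\ell/3$, which changes its interval. ∎

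We now connect $m$ such stages in series. Chains of induced matchings that compose permutations also appear in streaming lower bounds, see [2].

**Proposition 1.** *Suppose a $(b,c)$-selector with group $\Lambda$ is given. Let $m,d$ be positive integers with $d\le mb$, and let $g$ be a positive multiple of $|\Lambda|^2$. There is a connected graph with at most $2^{d+1}+8c^2mg$ vertices that contains disjoint copies $U,W$ of $\mathbb F_2^d$ such that*

$$\kappa(u,w)=\kappa_0+\frac g2\,(-1)^{\langle u,w\rangle}\qquad\text{for all }u\in U,\ w\in W,\tag{5}$$

*where $\kappa_0>0$ does not depend on $u$ or $w$.*

*Proof.* First let $g=|\Lambda|^2$. Take $2m$ layers, each consisting of all tuples $(x,\bar x,\sigma,p,\bar p)$ with $x,\bar x\in\Lambda$, $\sigma\in\mathbb F_2$ and $p,\bar p\in\{1,\dots,c\}$. We call $(x,\bar x,\sigma)$ the *position* of the vertex. The odd layers form $L$ and the even layers form $R$. There are two types of edges.

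1. For all $i,j\in\mathbb F_2^b$, the vertex $(x,\bar x,\sigma,p,\bar p)$ of layer $2s-1$ is joined to the vertex $(x+y_i,\ \bar x+y_j,\ \sigma+\langle i,j\rangle,\ p,\ \bar p)$ of layer $2s$.
2. Vertices of layers $2s$ and $2s+1$ are joined if they have the same position.

Extend $u$ and $w$ by zeros to length $mb$, and cut them into blocks $u_1,\dots,u_m$ and $w_1,\dots,w_m$ of length $b$. Define $X_u$ and $Y_w$ by the following conditions.

| Layer | Membership in $X_u$ | Membership in $Y_w$ |
|---|---|---|
| $2s-1$ | $p=\chi_{u_s}(x)$ | $\bar p=\chi_{w_s}(\bar x)$ |
| $2s$ | $p=\chi_{u_s}(x-y_{u_s})$ | $\bar p=\chi_{w_s}(\bar x-y_{w_s})$ |

Each position of each layer then has exactly one active vertex. It also has exactly $c-1$ vertices in each of $X_u\setminus Y_w$ and $Y_w\setminus X_u$.

Between the active vertices of layers $2s$ and $2s+1$, the edges of the second type form a perfect matching that preserves positions. Now consider an edge of the first type whose end in layer $2s-1$ is active. Its other end lies in $X_u$ exactly when

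$$\chi_{u_s}(x+y_i-y_{u_s})=\chi_{u_s}(x).$$

By Definition 2 this means $i=u_s$. Likewise, that end lies in $Y_w$ exactly when $j=w_s$. So the active vertices of layers $2s-1$ and $2s$ induce a perfect matching that adds $(y_{u_s},y_{w_s},\langle u_s,w_s\rangle)$ to the position.

The active vertices therefore induce $2g$ disjoint paths, each with one vertex per layer. Half of them start with $\sigma=0$ and half with $\sigma=1$. Along every path, $\sigma$ changes by $\sum_s\langle u_s,w_s\rangle=\langle u,w\rangle$.

Obtain $\Gamma$ by deleting all vertices with $\sigma=1$ from the first and the last layer, and restrict the sets $X_u$ and $Y_w$ accordingly. The numbers of vertices that a path retains in $L$ and in $R$ are as follows.

| | Starts with $\sigma=0$ | Starts with $\sigma=1$ |
|---|---|---|
| $\langle u,w\rangle=0$ | $(m,\ m)$ | $(m-1,\ m-1)$ |
| $\langle u,w\rangle=1$ | $(m,\ m-1)$ | $(m-1,\ m)$ |

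By Corollary 2, the optimal assignment has value $g(2m-1)$ in the first case and $g(2m-2)$ in the second. All other terms of (4) are non-negative and independent of $u$ and $w$. Theorem 2 thus gives (5).

For general $g$, apply Theorem 2 to $g/|\Lambda|^2$ disjoint copies of $\Gamma$. Their union has at most $4c^2mg$ vertices, which gives the stated order. ∎

**Theorem 4.** *There is a constant $M_0$ such that for all $n>M\ge M_0$ some connected graph $G$ on $n$ vertices satisfies $M(G)\le M$ and*

$$\mathcal E(G)=\Omega\!\left(\frac{nM^{3/2}}{\log\log M}\right).$$

*Proof.* Put

$$d=\lfloor\log(M/4)\rfloor,\qquad b=\Big\lfloor\frac{\log M}{108\log\log M}\Big\rfloor,\qquad m=\lceil d/b\rceil.$$

For large $M$ we have $b\ge1$ and $m=O(\log\log M)$. The selector of Lemma 3 has $\ell\le\log M/(4\log\log M)$, so $|\Lambda|^2=\ell^{2\ell}\le\sqrt M$.

Let $g$ be the largest multiple of $|\Lambda|^2$ not exceeding $M/(144m)$. For large $M$ we have $g\ge M/(288m)$. The graph of Proposition 1 then has at most $2^{d+1}+72mg\le M$ vertices.

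Take $q=\lfloor n/M\rfloor$ disjoint copies of this graph and pad their union to a connected graph $G$ on $n$ vertices. Then $M(G)\le M$, and (5) holds in every copy.

Define a symmetric matrix $Q$ by $Q_{uw}=Q_{wu}=2^{-d/2}(-1)^{\langle u,w\rangle}$ for terminals $u\in U$ and $w\in W$ of the same copy, and by zero elsewhere. The normalized Hadamard matrix is orthogonal, so the eigenvalues of $Q$ lie in $\{0,\pm1\}$. Since $\sum_{u,w}(-1)^{\langle u,w\rangle}=2^d$, equations (2) and (5) give

$$\mathcal E(G)\ge\operatorname{tr}\big(P(G)\,Q\big)=2q\,2^{-d/2}\Big(\kappa_0\,2^d+\frac g2\,4^d\Big)\ge q\,g\,2^{3d/2}.\tag{6}$$

The theorem follows from $q\ge n/(2M)$, $g\ge M/(288m)$ and $2^d\ge M/8$. ∎

A counterexample to (1) needs neither Lemma 3 nor asymptotics. The group $\mathbb Z_2$ with $y_0=0$, $y_1=1$ and its two elements coloured differently is a $(1,2)$-selector. Take $d=m=28$ and $g=2^{19}$ in Proposition 1. The resulting graph has $n\le2^{29}+896\cdot2^{19}<2^{30}$ vertices, and (6) with $q=1$ gives $\mathcal E(G)\ge2^{61}>2(n-1)^2$.

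We can now answer both problems of [7].

**Corollary 3.** *Among connected graphs on $n$ vertices, the least value of $\lambda_{\min}(G)$ is $-\Theta(n^2)$, and the largest value of $\mathcal E(G)$ lies between $\Omega(n^{5/2}/\log\log n)$ and $n^{5/2}$. For all large $n$, inequality (1) already fails for a connected graph with $M(G)=O\big((n\log\log n)^{2/3}\big)$.*

*Proof.* Since $\|P(G)\|_F\le n^2$, every graph has $\lambda_{\min}(G)\ge-n^2$ and $\mathcal E(G)\le n^{5/2}$. Theorems 3 and 4 with $M=n-1$ give the opposite bounds. For the last statement, apply Theorem 4 with $M=\lceil C(n\log\log n)^{2/3}\rceil$ for a sufficiently large constant $C$. ∎

## 6 Conclusions and future work

Up to its diagonal, every path matrix is a sum of strong kernels plus an error of Frobenius norm $O(M^{3/2}\sqrt n)$. The resulting bound on the smallest eigenvalue has the optimal order in both $n$ and $M$. The resulting bound on the energy has the optimal exponents, and the path energy conjecture fails by a factor of nearly $\sqrt n$.

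We have not determined the leading constant for the smallest eigenvalue, and a factor $O(\log\log M)$ remains between our energy bounds. Selectors with a bounded number of colours and $|\Lambda|=2^{O(b)}$ would allow constant $m$ in Theorem 4 and remove this factor. We do not know whether they exist.

## References

[1] S. Akbari, A. H. Ghodrati, I. Gutman, M. A. Hosseinzadeh, and E. V. Konstantinova. On path energy of graphs. *MATCH Commun. Math. Comput. Chem.*, 81:465–470, 2019.

[2] S. Assadi and J. Sundaresan. Hidden permutations to the rescue: Multi-pass streaming lower bounds for approximate matchings. In *FOCS*, 2023.

[3] A. A. Benczúr. Counterexamples for directed and node capacitated cut-trees. *SIAM J. Comput.*, 24, 1995.

[4] R. Diestel. *Graph Theory*. Springer, 2017.

[5] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

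[6] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 9:551–570, 1961.

[7] T. Hofmann and U. Schwerdtfeger. Edge-connectivity matrices and their spectra. arXiv:2102.04541, 2021.

[8] Z. Huang, Y. Long, T. Saranurak, and B. Wang. Tight conditional lower bounds for vertex connectivity problems. In *STOC*, 2023.

[9] A. Ilić and M. Bašić. Path matrix and path energy of graphs. *Appl. Math. Comput.*, 355:537–541, 2019.

[10] N. M. Kriege, P.-L. Giscard, and R. C. Wilson. On valid optimal assignment kernels and applications to graph classification. In *NIPS*, 2016. arXiv:1606.01141.

[11] W. Mader. Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg*, 37, 1972.

[12] Patekar and M. M. Shikare. On the path cospectral graphs and path signless Laplacian matrix of graphs. *J. Math. Comput. Sci.*, 10:922–935, 2020.

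[13] I. Penev, S. Thomassé, and N. Trotignon. Isolating highly connected induced subgraphs. *SIAM J. Discrete Math.*, 30, 2016.

[14] S. Pettie, T. Saranurak, and L. Yin. Optimal vertex connectivity oracles. In *STOC*, 2022. arXiv:2201.00408.

[15] M. M. Shikare, P. P. Malavadkar, S. C. Patekar, and I. Gutman. On path eigenvalues and path energy of graphs. *MATCH Commun. Math. Comput. Chem.*, 79:387–398, 2018.

[16] J.-P. Vert. The optimal assignment kernel is not positive definite. arXiv:0801.4061, 2008.
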